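# Estimating Priority Influence with a Sample Size Independent of the Network

Claude

*Autonomous unpublished manuscript*

**Abstract:** Algorithms for Influence Maximization with Priority (IMP) estimate the influence of $k$ seeds on a priority set $U$ from Targeted Reverse Reachable (TRR) sets. The standard analysis needs a number of sets proportional to $k\ln(en/k)$ on a network with $n$ nodes. We ask when $n$ can be removed. Under the Independent Cascade model, we prove that it can be removed whenever the matrix of edge probabilities has $\ell_r$ operator norm at most one, for a fixed finite $r$. This covers weighted cascade on every directed graph, and undirected networks up to and including the spectral epidemic threshold. When incoming probabilities sum to at most one,
$$O\Big(\frac{|U|}{\alpha^2T}\Big(k\ln\frac{e|U|}{T}+\ln\frac1\delta\Big)\Big)$$
TRR sets suffice to estimate all sets of at most $k$ seeds with probability $1-\delta$. The error is at most $\alpha$ times the larger of the true value and the threshold $T$. For every fixed finite $r$, $\alpha\le1/600$ and $\delta\le1/2$, our bound is optimal up to a constant among all estimators that do not see the edge probabilities. For large $n$, the full term $k\ln(en/k)$ becomes necessary if $r=\infty$, or if the norm may be $1+1/k$. As an application, on networks of $\ell_r$ norm at most one we obtain a $(1-1/e-\epsilon)$-approximation for IMP with priority influence at least $(1-2\alpha)T$, in time that is fixed-parameter in $k$ and $|U|/T$. On general networks this is impossible under randomized Gap-ETH.

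**Keywords:** social networks; influence maximization with priority; sample complexity; weighted cascade; approximation algorithm

## 1. Introduction

A viral marketing campaign recruits a few users of a social network and relies on them to influence others. Choosing these $k$ seeds is the Influence Maximization (IM) problem [1]. Pham et al. [2] introduced *Influence Maximization with Priority* (IMP), in which the seeds must also influence at least $T$ users of a priority set $U$ in expectation. The first phase of their IGS algorithm draws
$$N_U=\Theta\Big(\frac{|U|}{\alpha^2T}\Big(|U|+\ln\frac1\delta\Big)\Big)$$
Targeted Reverse Reachable (TRR) sets. It then adds seeds greedily until the estimated influence on $U$ reaches $(1+\alpha)T$.

The network size $n$ does not appear in $N_U$. This is attractive when a short customer list lies in a very large network, but it cannot always be justified, because all $n$ nodes are candidate seeds. Consider one priority user with many in-neighbors, each of which influences that user with probability $1/2$. If there are far more than $2^N$ neighbors, one of them probably lies in all of $N$ samples, and its estimate is twice its true value. A similar example shows that the feasibility guarantee [2, Lemma 4] is false as stated (Proposition 1).

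The experiments in [2], however, use the *weighted cascade* probabilities $p(v,x)=1/d_{in}(x)$, which exclude this example. This suggests our question: *on which networks does a number of TRR sets independent of $n$ suffice, and what is that number?*

We answer it in terms of the matrix $A$ of edge probabilities. Call a network *$r$-contractive* if the $\ell_r$ operator norm $\|A\|_r$ is at most one. Write $\mu=T/|U|$. The sample sizes below have the form $(D+\ln(1/\delta))/(\alpha^2\mu)$, with $D$ given in Table 1.

**Table 1.** Optimal order of $D$. The lower bounds assume $\alpha\le1/600$ and $\delta\le1/2$, and in the last two rows $n\ge\max\{2|U|,256k\}$.

| Networks | Example | $D$ |
|---|---|---|
| $1$-contractive | weighted cascade | $k\ln(e/\mu)$ |
| $r$-contractive, fixed $1<r<\infty$ | undirected, top eigenvalue at most 1 ($r=2$) | $k\ln(ek/\mu)$ |
| $\infty$-contractive | outgoing probabilities sum to at most 1 | $k\ln(en/k)$ |
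| norm at most $1+1/k$ for every $r$ | | $k\ln(en/k)$ |

The paper makes three contributions.

- We prove the upper bounds in the first two rows (Theorem 1). The main tool is a structural fact: the nodes of an $r$-contractive network can be ordered so that the intersection of $\lceil2r\rceil$ independent TRR sets consists of $O_r(1)$ intervals in expectation. No assumption is made on degrees, depth or cycles, and no spectral gap is needed.
- We prove the lower bounds in all four rows, for every estimator that does not see the edge probabilities (Theorem 2).
- On $r$-contractive networks with finite $r$, we obtain spread ratio $1-1/e-\epsilon$ and priority influence $(1-2\alpha)T$ for IMP in time $(2k/(\alpha\delta\mu))^{O(rk)}\mathrm{poly}(n,1/\epsilon)$ (Theorem 3). Under randomized Gap-ETH, general networks admit no such algorithm (Proposition 2).

**Related work.** Reverse sampling for IM is due to Borgs et al. [3], and its standard sample bounds use a union bound over seed sets [4,5]. Seddighin [6] and Zhang [7] recently removed the factor $k$ from the running time. The uniform accuracy bound in [7, Theorem 3.7] still has $D=k\ln(en/k)$. On 1-contractive networks, our result with $U=V$ replaces $n/k$ by $n$ divided by the optimal spread. Guo et al. [8] used bounds on incoming probabilities to generate samples faster. Sadeh et al. [9] bounded the number of full simulations needed for IM, in terms of both $\ln n$ and the diffusion depth. Wang et al. [10] continued the algorithmic study of IMP. We know of no earlier proof of a uniform accuracy bound independent of $n$ for weighted cascade.

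Several of our tools have precedents. Lemonnier et al. [11] combined the Harris inequality [12] with a spectral condition to bound expected cascade sizes, and the first step of Lemma 1 adapts their argument. Orders in which sets form few intervals go back to Chazelle and Welzl [13]. Lemma 5 is a form of the relative approximation bound of Li et al. [14], proved by the classical methods of symmetrization and chaining [15,16]. Cohen and Kontorovich [17] studied dimension-free estimation of individual Bernoulli means. Our algorithm guesses a partition matroid, as Cohen-Addad et al. [18] did for clustering. Badanidiyuru et al. [19] used bounded VC dimension for parameterized coverage.

**Organization.** Section 2 defines the problem. Section 3 studies the structure of TRR sets, and Section 4 derives the sample bounds. Section 5 contains the lower bounds, Section 6 the algorithm, and Section 7 the conclusions.

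## 2. Model and Problem Definition

### 2.1. Graph Notation and Independent Cascade Model

Let $G=(V,E)$ be a directed graph with $n$ nodes and no loops. In the Independent Cascade (IC) model, each edge $(v,x)$ is *live* independently with probability $p(v,x)\in[0,1]$. For $S\subseteq V$, let $\sigma(S)$ be the expected number of nodes reachable from $S$ along live edges. Let $\sigma_U(S)$ be the expected number of such nodes in $U$.

Put $A_{v,x}=p(v,x)$, with zeros on non-edges, and $\|A\|_r=\max_{y\ne0}\|Ay\|_r/\|y\|_r$. Thus $\|A\|_1$ is the largest sum of incoming probabilities, and $\|A\|_\infty$ is the largest sum of outgoing probabilities. If $A$ is symmetric, $\|A\|_2$ is its largest eigenvalue.

A *TRR set* $R$ consists of the nodes that reach a uniformly random root in $U$ along live edges [2]. Given independent TRR sets $R_1,\dots,R_N$, put
$$P(S)=\Pr[R\cap S\ne\emptyset]=\frac{\sigma_U(S)}{|U|},\qquad \hat\sigma_U(S)=\frac{|U|}{N}\,\big|\{i:R_i\cap S\neq\emptyset\}\big|.$$

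### 2.2. Problem Definition

Throughout, $k\ge1$ is an integer, $0<T\le|U|$, $\mu=T/|U|$ and $\alpha,\delta\in(0,1)$.

**Definition 1** (IMP [2])**.** *Given $T\le k$, maximize $\sigma(S)$ subject to $|S|\le k$ and $\sigma_U(S)\ge T$. The optimal value is $\mathsf{OPT}$.*

**Definition 2** (Accuracy)**.** *An estimate $f$ of $\sigma_U$ is $\alpha$-accurate if*
$$|f(S)-\sigma_U(S)|\le\alpha\max\{\sigma_U(S),T\}\quad\text{for all }S\subseteq V\text{ with }|S|\le k.$$

We seek the number of TRR sets needed for an $\alpha$-accurate estimate with probability $1-\delta$. Such an estimate certifies the priority constraint however $S$ was chosen, since $f(S)\ge(1+\alpha)T$ implies $\sigma_U(S)\ge T$. The condition $T\le k$ is needed only in Section 6.

## 3. Structure of TRR Sets

The *trace* of a node is $\tau(v)=\{i\le N:v\in R_i\}$. Let $Y(N)$ be the number of distinct traces. Let $\Pi(N)$ be the number of distinct sets $\bigcup_{v\in S}\tau(v)$ with $|S|\le k$. This section bounds $\mathbb E\,\Pi(N)$ independently of $n$.

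Contractivity does not make TRR sets small. A path of probability-one edges is contractive for every $r$. An in-star with $w$ leaves and probabilities $w^{-1/2}$ is 2-contractive, and the TRR set of its center has about $\sqrt w$ nodes. In a large star all $2^N$ traces can occur together with positive probability, so a worst-case VC dimension bound is also unavailable.

### 3.1. Contractive Networks

**Lemma 1** (Ordering)**.** *Let $\|A\|_r\le1$ with $1\le r<\infty$, and put $m=\lceil2r\rceil$. There is a linear order on $V$ in which the intersection of $m$ independent TRR sets has at most $11me^m$ maximal intervals in expectation.*

**Proof.** Let $\nu_v=1/|U|$ for $v\in U$, and $\nu_v=0$ otherwise. Form a root set $Z$ by including each $v$ independently with probability $\nu_v$. Let $R^*$ be the set of nodes that reach $Z$ along live edges, and let $q_v=\Pr[v\in R^*]$. The event $|Z|=1$ has probability at least $1/e$, and conditioned on it $R^*$ is a TRR set. It therefore suffices to prove the bound $11m$ for the intersection $I$ of $m$ independent copies of $R^*$.

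*Step 1: competing routes.* The event $v\in R^*$ is the union of the following events:

- $E_{v,0}$: the node $v$ lies in $Z$;
- $E_{v,x}$, for each out-neighbor $x$: the edge $(v,x)$ is live, and $x$ reaches $Z$ by a live path avoiding $v$.

Their probabilities are at most $a_{v,0}=\nu_v$ and $a_{v,x}=p(v,x)q_x$, respectively. Fix an index $i$ maximizing $a_{v,i}$. If this index is a node, call it the *parent* of $v$. Let $b_v$ be the maximum and $c_v$ the sum of the remaining terms, so that $b_v+c_v=\nu_v+(Aq)_v$. Let $F_v$ be the union of the events with the remaining indices. Then $\Pr[F_v]\le c_v$.

Let $X=\sum_iX_i$ be a sum of independent Bernoulli variables with means $a_{v,i}$, and put $h=\Pr[X\ge1]$. The Harris inequality [12] states that decreasing events in a product space are positively correlated. Applied to the complements of the $E_{v,i}$, it gives $q_v\le h$.

For each index $i$ other than the chosen one, $\Pr[X-X_i\ge1]\ge\max\{b_v,h-b_v\}\ge h/2$. Since $(X-1)_+\ge\frac12X\mathbf 1_{X\ge2}$,
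$$b_v+c_v-q_v\ \ge\ \mathbb E(X-1)_+\ \ge\ \frac12\sum_ia_{v,i}\Pr[X-X_i\ge1]\ \ge\ \frac{q_vc_v}{4}.$$
Multiply by $q_v^{r-1}$, read as 1 when $r=1$, and sum over $v$. Hölder's inequality gives
$$\frac14\sum_vq_v^rc_v\le\sum_v\nu_v+\|q\|_r^{r-1}\|Aq\|_r-\|q\|_r^r\le1.$$
As $m-1\ge r$, we conclude that
$$\sum_vq_v^{m-1}c_v\le4.\tag{1}$$
Also, $q_v\le b_v+c_v$ and the mean value theorem give
$$q_v^m\le b_v^m+mq_v^{m-1}c_v.\tag{2}$$

*Step 2: light nodes.* Call a node $v$ with parent $x$ *heavy* if $p(v,x)^r>1/2$, and *light* otherwise. Let $B_h$, $B_l$ and $B_0$ be the sums of $b_v^m$ over heavy, light and parentless nodes. Then $B_0\le\sum_v\nu_v^m\le1$.

Every column of $A$ has $\ell_r$ norm at most one, that is,
$$\sum_vp(v,x)^r\le1\quad\text{for every }x.\tag{3}$$
A heavy node $v$ with parent $x$ satisfies $b_v^m\le p(v,x)^rq_x^m$. A light node satisfies $2b_v^m\le p(v,x)^rq_x^m$, because $m\ge2r$. By (1)–(3),
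$$B_h+2B_l\le\sum_xq_x^m\le B_0+B_h+B_l+4m.$$
Hence $B_l\le4m+1$.

*Step 3: the order.* By (3), every node has at most one heavy child. The links from heavy nodes to their parents therefore split $V$ into disjoint paths and cycles. List each path from its unique non-heavy node, following heavy children. List each cycle in the same way, starting at a node with the smallest $q_v$. Concatenate the lists.

We bound the probability that $v$ starts an interval of $I$.

- Suppose $v$ is heavy and immediately follows its parent $x$. Some copy of $R^*$ must contain $v$ but not $x$, so $F_v$ occurs in that copy. All other copies contain $v$. The probability is at most $mq_v^{m-1}c_v$.
- Suppose $v$ is not heavy. The probability is at most $q_v^m$, which is bounded by (2).
- Suppose $v$ is the first node of a cycle $C$. If $v\in R^*$, take a simple live path from $v$ to $Z$, and let $w$ be its last node in $C$. The path either ends at $w$ or continues to a node other than the parent of $w$. In both cases $F_w$ occurs. Thus $q_v\le\sum_{w\in C}c_w$, and the choice of $v$ gives $q_v^m\le\sum_{w\in C}q_w^{m-1}c_w$.

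By (1), these probabilities sum to at most $4(m+1)+B_0+B_l\le8m+6\le11m$. □

**Lemma 2.** *Under the assumptions of Lemma 1, for all $N\ge m$,*
$$\mathbb E[Y(N)+1]\le(52N/m)^m\qquad\text{and}\qquad\mathbb E\,\Pi(N)\le(52N/m)^{2km}.$$

**Proof.** For each $m$-element set $J\subseteq\{1,\dots,N\}$, put $I_J=\bigcap_{i\in J}R_i$. Consider a trace $\tau$ with $|\tau|\ge m$, and let $v$ be the first node with this trace in the order of Lemma 1. Let $\tau'\ne\tau$ be the trace of its predecessor, with $\tau'=\emptyset$ if there is none.

Some $m$-element set $J$ lies in exactly one of $\tau$ and $\tau'$. Indeed, if $\tau\not\subseteq\tau'$, choose $J\subseteq\tau$ meeting $\tau\setminus\tau'$. Otherwise choose $J\subseteq\tau'$ meeting $\tau'\setminus\tau$. So $v$ either starts an interval of $I_J$ or immediately follows one. Each interval accounts for at most two such nodes, and therefore
$$\mathbb E[Y(N)+1]\le1+\sum_{j<m}\binom Nj+22me^m\binom Nm\le23me^m\Big(\frac{eN}m\Big)^m.$$
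The first claim follows from $23m\le7^m$ and $7e^2<52$.

For the second claim we use a theorem of Boucheron, Lugosi and Massart [20]. If $\Pi$ is the number of subsets that a fixed family of events cuts out of independent random points, then $\ln\mathbb E\,\Pi\le\mathbb E\log_2\Pi$. Since $\Pi(N)\le(Y(N)+1)^k$, Jensen's inequality gives
$$\ln\mathbb E\,\Pi(N)\le k\log_2\mathbb E[Y(N)+1]\le2km\ln(52N/m).\qquad\square$$

### 3.2. A Sharper Count for Weighted Cascade

For $r=1$ we can replace $N$ by $N/k$. Call an edge *strong* if its probability exceeds $1/2$, and *weak* otherwise. Let $W(R)$ be the number of live weak edges whose head lies in the TRR set $R$.

**Lemma 3.** *If $\|A\|_1\le1$, then $\Pr[W(R)\ge L]\le4/\sqrt L$ for every $L>0$.*

**Proof.** We may assume $L>16$. Put $a=L^{-1/2}$, $z=(1-a)^2$ and $w=(1-2a)/z$. Then $0<w\le e^{-a^2}$.

Explore $R$ from its root, revealing all incoming edges of one new node at each step. Let $X$ be the number of live edges revealed in a step, and $X'$ the number of weak ones among them. We bound the contribution of an edge of probability $p$ to the product $\mathbb E[z^Xw^{X'}]$ by the weighted AM–GM inequality. A strong edge contributes $1-p+pz\ge z^p$. A weak edge contributes
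$$1-p+pzw=(1-2p)+2p(1-a)\ge(1-a)^{2p}=z^p.$$
Incoming probabilities sum to at most one, so $\mathbb E[z^{X-1}w^{X'}]\ge1$ given the past.

It follows that $z^{1+\sum(X-1)}w^{\sum X'}$, with sums over the completed steps, is a submartingale starting at $z$. The exploration ends within $n$ steps. At the end the exponent of $z$ is nonnegative, because each explored node other than the root was found through a live edge. Hence $\mathbb E\,w^{W(R)}\ge z\ge1-2a$, and
$$(1-e^{-1})\Pr[W(R)\ge L]\le\mathbb E[1-w^{W(R)}]\le2a.\qquad\square$$

**Lemma 4.** *If $\|A\|_1\le1$, then $\mathbb E\,\Pi(N)\le(10N/k)^{3k}$ for all $N\ge k$.*

**Proof.** Each node $v$ has at most one strong incoming edge. Denote its tail by $\phi(v)$ when it exists. A *chain* is a sequence of distinct nodes $v,\phi(v),\dots,\phi^j(v)$. A TRR set is a union of at most $W(R)+1$ chains: start at the root and at the tail of each counted weak edge, and follow live strong edges backwards.

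We claim that the nodes in a union $K$ of $s$ chains have at most $3s$ patterns of membership in these chains. Call $x\in K$ *special* if one of the following holds:

- it is the first node of a chain;
- it is the image under $\phi$ of the last node of a chain;
- it has at least two preimages in $K$.

At most $s$ nodes of $K$ have no preimage in $K$, and the average number of preimages is at most one. So at most $s$ nodes are of the third kind, and at most $3s$ nodes are special. A non-special node has a unique preimage in $K$, and the two belong to exactly the same chains. Walking towards the start of a chain thus leads to a special node with the same pattern. This proves the claim.

Put $L=(N/k)^2$, and let $B$ be the number of samples with $W(R_i)\ge L$. By Lemma 3, $\mathbb E\,2^B\le(1+4k/N)^N\le e^{4k}$. The other samples consist of at most $2LN$ chains in total, so they give at most $6N^3/k^2$ nonempty node traces. Using $\sum_{j\le k}\binom xj\le(ex/k)^k$ for $x\ge k$, we get
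$$\Pi(N)\le2^B(6eN^3/k^3)^k.$$
The lemma follows because $6e^5<10^3$. □

## 4. Sample Size with Provable Guarantees

We first convert an expected trace count into accuracy. For a finite family $\mathcal H$ of events, write $P(H)$ for the probability of $H$ and $P_N(H)$ for its frequency in $N$ independent points. Let $\Pi(N)$ be the number of subsets of these points cut out by $\mathcal H$.

**Lemma 5.** *Let $d\ge1$ be an integer and $M\ge e$. Suppose that $\mathbb E\,\Pi(N')\le(MN'/d)^d$ for all integers $N'\ge d$. Put $\Lambda=d\ln(M/\mu)+\ln(1/\delta)$. There is an absolute constant $C$ such that, if $N\ge C\Lambda/(\alpha^2\mu)$, then with probability at least $1-\delta$,*
$$|P_N(H)-P(H)|\le\alpha\max\{P(H),\mu\}\quad\text{for all }H\in\mathcal H.$$

**Proof.** *Nets.* For $0<\gamma\le1$, let $\mathcal N_\gamma$ be a maximal subfamily whose pairwise symmetric differences have probability greater than $\gamma$. Put $Q=|\mathcal N_\gamma|$ and $y=\max\{1,\ln(2Q)/d\}$. On $\lceil dy/\gamma\rceil$ points, each member is distinguished from all the others with probability at least $1-Qe^{-dy}\ge1/2$. Hence $Q/2\le(2My/\gamma)^d$. This gives $y\le\ln(8M/\gamma)+\ln y$. Since $\ln y\le y/2$,
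$$\ln|\mathcal N_\gamma|\le2d\ln(8M/\gamma).\tag{4}$$

*Chaining.* Put $\gamma_j=2^{-j}\mu$, and let $\ell$ be the least integer with $2^{-\ell}\le\alpha/20$. For each $H$, choose $H_j\in\mathcal N_{\gamma_j}$ with $P(H\triangle H_j)\le\gamma_j$. Write $\mu_H=\max\{P(H),\mu\}$.

For a function $g$ with $|g|\le1$, Bernstein's inequality bounds the deviation of the sample mean by $\sqrt{2x\,\mathbb Eg^2/N}+2x/N$, except with probability $2e^{-x}$. Apply it with $x=C_1(j+1)\Lambda$ to the functions $\mathbf 1_{H_0}$ at level $j=0$, and to the functions $\mathbf 1_{H_j}-\mathbf 1_{H_{j-1}}$ at levels $1\le j\le\ell$. Their second moments are at most $2\mu_H$ and $3\gamma_j$, respectively.

By (4), level $j$ has $\exp(O((j+1)\Lambda))$ functions. For a large absolute $C_1$, all these bounds hold together with probability at least $1-\delta/2$. Summing them gives
$$|P_N(H_\ell)-P(H_\ell)|\le O\Big(\frac{\alpha\mu_H}{\sqrt C}+\frac{(\ell+1)^2\alpha^2\mu}{C}\Big)\le\frac{\alpha\mu_H}2\tag{5}$$
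for large $C$, because $(\ell+1)^2\alpha=O(1)$.

*Remainders.* Put $\gamma=\gamma_\ell\in(\alpha\mu/40,\alpha\mu/20]$. Suppose some event $H\triangle H_\ell$ contains at least $8\gamma N$ sample points. By Markov's inequality, with probability at least $1/2$ it contains at most $2\gamma N$ points of a second independent sample of size $N$.

Condition on all $2N$ points, and swap corresponding points of the two samples at random. For a fixed subset with $s\ge8\gamma N$ points, the two counts must then differ by at least $s/2$. Their difference is a sum of at most $s$ independent signs. By Hoeffding's inequality, this has probability at most $e^{-s/8}\le e^{-\gamma N}$. Consequently,
$$\Pr[\exists H:P_N(H\triangle H_\ell)\ge8\gamma]\le2|\mathcal N_\gamma|\,\mathbb E\,\Pi(2N)\,e^{-\gamma N}.$$
By (4) and $d\ln(\gamma N/d)\le\gamma N/2$, the logarithm of the right side is at most
$$\ln2+3d\ln\frac{8M}\gamma-\frac{\gamma N}2\le O\Big(\frac\Lambda\alpha\Big)-\frac{C\Lambda}{80\alpha}\le\ln\frac\delta2$$
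for large $C$. Outside the two failure events, (5) gives $|P_N(H)-P(H)|\le\alpha\mu_H/2+9\gamma\le\alpha\mu_H$. □

**Theorem 1.** *Let $\|A\|_r\le1$ with $1\le r<\infty$. Put*
$$D_1=k\ln\frac{e|U|}T,\qquad D_r=rk\ln\frac{ek|U|}T\quad(r>1).$$
*There is an absolute constant $C$ such that $\hat\sigma_U$ is $\alpha$-accurate with probability at least $1-\delta$ whenever*
$$N\ge\frac{C|U|}{\alpha^2T}\Big(D_r+\ln\frac1\delta\Big).$$

**Proof.** Apply Lemma 5 to the events $\{R\cap S\ne\emptyset\}$ with $|S|\le k$. For $r=1$, Lemma 4 supplies $d=3k$ and $M=30$. For $r>1$, Lemma 2 supplies $d=2k\lceil2r\rceil$ and $M=104k$. □

**Corollary 1.** *Let $\|A\|_1\le1$, $T\ge1$ and $(1+\alpha)T\le3|U|/4$. With*
$$O\Big(\frac{|U|}{\alpha^2}\ln\frac{e|U|}T+\frac{|U|}{\alpha^2T}\ln\frac1\delta\Big)$$
*TRR sets, the first phase of IGS returns a set $S_1$ with $\sigma_U(S_1)\ge T$ with probability at least $1-\delta$.*

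**Proof.** Until the phase stops, at least $N/4$ samples are uncovered. Some node of $U$ is the root of at least $N/(4|U|)$ of them, so each greedy step increases $\hat\sigma_U$ by at least $1/4$. Thus $|S_1|\le\lceil8T\rceil$. Apply Theorem 1 with $k=\lceil8T\rceil$. □

Since $T\ln(e|U|/T)\le|U|$, this bound is $O(N_U)$. In this range, the sample size proposed in [2] is therefore valid for weighted cascade up to a constant. Its factor $|U|/T$ in the main term can even be replaced by $\ln(e|U|/T)$.

## 5. Lower Bounds

An *estimator* is any randomized procedure that receives $(V,E)$, $U$ and $N$ independent TRR sets, but not the edge probabilities. Its running time is unrestricted.

**Theorem 2.** *Fix $k$, $|U|$, $T$, $\alpha\le1/600$ and $\delta\le1/2$. Suppose an estimator is $\alpha$-accurate with probability at least $1-\delta$ on every network of one of the classes below. Then $N=\Omega((D+\ln(1/\delta))/(\alpha^2\mu))$, with an absolute constant, where:*

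1. *$D=k\,(r\ln(ek/\mu)-\ln k)$ for the $r$-contractive networks, $1\le r<\infty$;*
2. *$D=k\ln(en/k)$ for the $\infty$-contractive networks with $n$ nodes;*
3. *$D=k\ln(en/k)$ for the networks with $n$ nodes and $\|A\|_r\le1+1/k$ for all $r$.*

*In parts 2 and 3 we assume $n\ge\max\{2|U|,256k\}$.*

**Proof.** Put $p=\mu/(128k)$ and $\kappa=600\alpha\le1$. Join $U$ into a path $u_1\to\dots\to u_{|U|}$ of probability-one edges, so that every TRR set contains $u_1$. Add $k$ blocks of $b$ *leaves*. Each leaf has one outgoing edge, of probability at most $2p$.

For part 1, take $b=\lfloor(2p)^{-r}/k\rfloor$ and direct every leaf to $u_1$. The columns of $A$ have disjoint supports and $\ell_r$ norm at most one, so $\|A\|_r\le1$.

For parts 2 and 3, take $b=\lfloor(n-|U|)/(2k)\rfloor$ and pad with isolated nodes. In part 2 we again direct every leaf to $u_1$, and $\|A\|_\infty\le1$. In part 3 we extend the path backwards from $u_1$ by $kb$ nodes and attach one leaf to each. The path edges and the leaf edges each have at most one entry in every row and column of $A$. Hence $\|A\|_r\le1+2p$ for every $r$.

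In all three cases $b\ge64$ and $k\ln b=\Omega(D)$. The leaves enter a TRR set independently of each other and of the root.

Call a set with one leaf from each block a *transversal*. In network $G_0$, all leaves have probability $p$. For a transversal $\theta$, network $G_\theta$ raises the probabilities of the leaves in $\theta$ to $(1+\kappa)p$. The likelihood ratio of the samples under $G_\theta$ and $G_0$ has second moment
$$\Big(1+\frac{\kappa^2p}{1-p}\Big)^{Nk}\le K:=\exp(2Nk\kappa^2p)=\exp(5625N\alpha^2\mu)$$
under $G_0$. By the Cauchy–Schwarz inequality, every event $B$ satisfies
$$\Pr\nolimits_\theta[B]^2\le K\Pr\nolimits_0[B].\tag{6}$$

Every transversal $S$ has $P(S)\le2pk\le\mu$, so an accurate estimate determines $P(S)$ within $\alpha\mu$. In $G_\theta$, replacing a leaf outside $\theta$ by the leaf of $\theta$ in its block increases $P(S)$ by at least $\kappa p(1-2pk)$. Moreover,
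$$\frac k2\,\kappa p(1-2pk)\ge\frac{600}{256}\cdot\frac{63}{64}\,\alpha\mu>2\alpha\mu.\tag{7}$$

Let $\hat S$ be a transversal with the largest estimate, and let $B_\theta$ be the event $|\hat S\cap\theta|>k/2$. By (7), $\Pr_\theta[B_\theta]\ge1/2$. A fixed transversal agrees with a uniformly random $\theta$ in more than $k/2$ blocks with probability at most $2^{k-1}b^{-k/2}$. Averaging (6) over $\theta$ gives $1/4\le K2^{k-1}b^{-k/2}$. Since $b\ge64$,
$$\ln K\ge\frac k2\ln\frac b{16}\ge\frac k6\ln b\ge\ln 2.$$

Finally, fix $\theta$, and let $B$ be the event that the estimate of $P(\theta)$ is within $\alpha\mu$ of its value in $G_\theta$. Then $\Pr_\theta[B]\ge1/2$, while $\Pr_0[B]\le\delta$ by (7). So (6) gives $\ln K\ge\ln(1/(4\delta))$. Together, the two bounds yield $9\ln K\ge k\ln b+\ln(1/\delta)$. □

The value of $D$ in part 1 equals $D_1$ for $r=1$ and is at least $(1-1/r)D_r$ for $r>1$. Theorem 1 is thus optimal for every fixed $r$. Parts 2 and 3 match the usual Chernoff and union bound.

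For the greedy rule of IGS, any excess in the norm already destroys feasibility.

**Proposition 1.** *Fix $\eta\in(0,1]$, $T>1$, $|U|\ge(1+\alpha)T$ and any sample size $N$. There is a network with $\|A\|_r\le1+\eta$ for all $r$ on which the first phase of IGS returns a set with $\sigma_U(S_1)\le1$, with probability at least $0.99$.*

**Proof.** Give each $u\in U$ its own path $x_{u,w}\to\dots\to x_{u,1}\to u$ of probability-one edges. Add nodes $y_1,\dots,y_w$, and an edge $(y_j,x_{u,j})$ of probability $\eta/|U|$ for all $j$ and $u$. The added edges have row and column sums at most $\eta$, so $\|A\|_r\le1+\eta$.

Every single node has priority influence at most one. Each $y_j$ lies in all $N$ samples with probability $(\eta/|U|)^N$, independently over $j$. For large $w$, some node lies in all samples with probability greater than $0.99$. The phase then selects one such node and stops. □

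By continuity, the probability-one edges can be lowered slightly, so the example also applies when probabilities must lie in $(0,1)$, as in [2]. The step that fails there is inequality (37), which in effect bounds $\binom n{k_1}$ by $\binom{|U|}{\lfloor|U|/2\rfloor}$.

## 6. Trace Enumeration Algorithm

**Algorithm description.** Given an accurate sample, nodes with equal traces are interchangeable for the priority constraint. By Lemma 2, the expected number of traces is bounded independently of $n$. Algorithm 1 guesses the traces of an optimal solution and then chooses all its seeds for their total spread.

It uses an ordinary reverse sampling estimate $\tilde\sigma$ of $\sigma$. This is a coverage function. With $\mathrm{poly}(n,1/\epsilon,\ln(1/\delta))$ samples, it is within a factor $1\pm\epsilon/4$ of $\sigma$ on all sets with probability $1-\delta/4$, by the Chernoff and union bounds.

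**Algorithm 1: Trace Enumeration**

1. Draw the number $N$ of TRR sets given by Theorem 1 with $\delta/4$ in place of $\delta$. Group the nodes by trace into classes $V_\tau$.
2. Construct $\tilde\sigma$.
3. Enumerate the integer vectors $(k_\tau)$ with $0\le k_\tau\le|V_\tau|$, $\sum_\tau k_\tau\le k$ and $|\bigcup_{k_\tau>0}\tau|\ge(1-\alpha)\mu N$.
4. For each vector, approximately maximize $\tilde\sigma$ over the sets with exactly $k_\tau$ nodes in each $V_\tau$.
5. Return the candidate with the largest value of $\tilde\sigma$.

**Theoretical analysis.** The sets in line 4 are the bases of a partition matroid. Calinescu et al. [21] maximize a monotone submodular function over a matroid in polynomial time, with expected ratio $1-1/e$. We extend their solution to a basis and keep the best of $O(\epsilon^{-1}\ln(4/\delta))$ runs. This gives ratio $1-1/e-\epsilon/2$ with probability $1-\delta/4$.

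**Theorem 3.** *Let $\|A\|_r\le1$ with $1\le r<\infty$, let $T\le k$, and let $\epsilon\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 runs in time $(2k/(\alpha\delta\mu))^{O(rk)}\mathrm{poly}(n,1/\epsilon)$ and returns a set $S$ with*
$$|S|\le k,\qquad\sigma_U(S)\ge(1-2\alpha)T,\qquad\sigma(S)\ge(1-1/e-\epsilon)\,\mathsf{OPT}.$$

**Proof.** Suppose both estimates are accurate. Every candidate has $\hat\sigma_U(S)\ge(1-\alpha)T$, and hence $\sigma_U(S)\ge(1-2\alpha)T$. An optimal solution $S^*$ has $\hat\sigma_U(S^*)\ge(1-\alpha)T$, so the vector $k_\tau=|S^*\cap V_\tau|$ is enumerated. If line 4 succeeds for this vector, then
$$\sigma(S)\ge\frac{1-\epsilon/4}{1+\epsilon/4}\Big(1-\frac1e-\frac\epsilon2\Big)\mathsf{OPT}\ge\Big(1-\frac1e-\epsilon\Big)\mathsf{OPT}.$$
There are at most $(Y(N)+1)^k$ vectors. By Lemma 2 and Markov's inequality, $Y(N)+1\le(4/\delta)(52N/m)^m$ with probability at least $1-\delta/4$. Since $N/m=(2k/(\alpha\delta\mu))^{O(1)}$, the time bound follows. The four failure probabilities sum to at most $\delta$. □

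Some assumption on the network is necessary for this result.

**Proposition 2.** *Assume randomized Gap-ETH. On general IC networks with $|U|=2k$ and $T=k$, no algorithm running in time $f(k)n^{o(k)}$ finds, with probability $2/3$, a set $S$ with $|S|\le k$, $\sigma_U(S)\ge0.99T$ and $\sigma(S)\ge0.6\,\mathsf{OPT}$.*

**Proof.** Under this hypothesis, Manurangsi [22, Corollary 2] excludes such a running time for Max $k$-Coverage with any constant ratio above $1-1/e$, even when $k$ sets cover the universe. Take such an instance, and duplicate its elements until there are $L\ge300k$ of them.

Create a node for each set and each element, with probability-one edges from sets to their elements. Add $2k$ priority nodes. Join every element to every priority node with a rational probability $p$ such that $0.499\le(1-p)^L\le1/2$. A full cover is feasible, so $\mathsf{OPT}\ge L$.

Given $S$, replace each element seed by a set containing it. Let $c$ be the fraction of elements now covered. Since $\sigma(S)\le cL+3k$, we have $c\ge0.59$. If $c\ge0.7$, we already have a $0.7$-approximation.

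Otherwise put $j=|S\cap U|$. Counting the inactive priority nodes in expectation gives $(2k-j)\,0.499^{0.7}\le1.01k$, so $j\ge0.35k$. Replace these $j$ seeds by greedily chosen sets. Each covers at least a $1/k$ fraction of the remaining elements, so the uncovered fraction becomes at most $0.41e^{-0.35}<0.3$. In both cases we obtain ratio $0.7>1-1/e$. □

## 7. Conclusions

We determined, in terms of the $\ell_r$ norms of the probability matrix, when priority influence can be estimated from a number of TRR sets independent of the network size. Norm at most one suffices for each finite $r$, and the resulting bounds are optimal for each fixed $r$ when $\alpha\le1/600$ and $\delta\le1/2$. Neither $r=\infty$ nor norm $1+1/k$ suffices. The same structure gives a fixed-parameter algorithm for IMP with a slightly relaxed threshold.

Our results are theoretical, and we have not optimized the constants. The lower bound for $r=2$ uses a directed network. We do not know whether the factor $k$ inside the logarithm of $D_2$ is needed on undirected networks when $T$, $k$ and $|U|$ are comparable.
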